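# A Coupon-Collector Proof of the Approximation Rate for Partially Trainable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Lao, Lu and Zhang proved that two-layer networks of width $m$, with a proportion $P$ of trainable neurons, approximate the unit ball of a reproducing kernel Hilbert space (RKHS) with squared error $\mathcal O((\kappa_P\log(m/\delta)/m)^\alpha)$, with probability at least $1-\delta$. Here $\alpha$ is the spectral decay exponent, and $\kappa_P=(P/\kappa_1^*+(1-P)/\kappa_0^*)^{-1}$ combines the sampling mismatches of the two neuron groups. Their proof rests on an operator Bernstein inequality. This paper proves the full theorem from the spectral theorem and Markov's inequality. One scalar measures the directions that the sampled neurons have missed, and each new neuron contracts its expectation by a fixed factor. No reweighting, ridge regression or concentration inequality is needed. A separate elementary argument recovers their companion theorem on bounded output coefficients, with a four times smaller error bound.

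## 1. Introduction

A random feature model fixes its hidden neurons at initialization, whereas a fully trainable network may move all of them. He, Lao, Lu and Zhang [HLLZ] studied the networks in between. Their main theorem [HLLZ, Theorem 3.6] gives an approximation rate in which a trainable neuron counts with weight $1/\kappa_1^*$ and a fixed neuron with weight $1/\kappa_0^*$. When $\kappa_0^*\gg\kappa_1^*$, a few trainable neurons therefore account for most of the possible improvement in the bound.

The existing proof shows that a reweighted empirical operator is close to its mean. The theorem, however, only needs the sampled neurons to have a good linear span. This suggests the question:

> *Can the rate be obtained by following the span one neuron at a time, as in the coupon-collector problem?*

It can. The probabilistic part of the resulting proof consists of two displayed inequalities, (A.3) and (A.4), followed by Markov's inequality.

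### 1.1. Main Results

**(i) A Direct Proof of the Rate.**

- *Span bound.* Theorem 3.1 bounds the probability that the sampled span has squared error above $3\lambda$. Each neuron contributes its own factor to this bound, so the two groups need no joint treatment.
- *Polynomial rate.* One choice of $\lambda$ gives Theorem 3.4, which is [HLLZ, Theorem 3.6] for all $m$, $P$ and $\delta$. The constant is explicit, and the lower eigenvalue bound assumed there is not needed. Appendix A contains the entire proof.

**(ii) Bounded Output Coefficients.** In [HLLZ], the rate is deduced from their Theorem 3.2, which also controls the output coefficients. Our proof bypasses that statement. Since it is of independent interest, Theorem 3.5 recovers it from a scalar inequality, again without citing a concentration result.

### 1.2. Related Work

**Leverage Sampling of Random Features.** Bach [Ba, Proposition 1] proved the underlying bound for a single sampling distribution, building on work of El Alaoui and Mahoney [EM]. His approach combines importance weights, ridge regression and operator concentration. It is extended to two groups in [HLLZ] and to other error norms in [MY]. The concentration input in [HLLZ] is Minsker's inequality [Mi], which depends on Lieb's concavity theorem through the method of [Tr].

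We keep Bach's leverage scores and effective dimension. Our proof of the rate dispenses with the weights, the mixture leverage lemma, the ridge estimator and the concentration input.

**Randomly Pivoted Cholesky.** The closest technique is due to Epperly [Ep, Section 4]. He controls the spectral norm of the residual in randomly pivoted Cholesky through the trace of a ramp function $(t-c)_+$ and a one-step trace inequality. Fang, Mou, Shi, Xu and Zhang [FMSXZ, Lemma 3.3] extend this to trace-class operators. The ramp potential and its step-by-step use should be credited to these works. Their sampling law adapts to the current residual, and the contraction factor involves the residual trace, which must be estimated separately.

Fixed neurons cannot be sampled adaptively. We instead apply the ramp to compressions of $T(T+\lambda I)^{-1}$, where $T$ is the kernel operator, and measure progress along the new feature without orthogonalizing it against earlier ones. This yields a deterministic contraction factor for independent samples from the first step on. The averaging step resembles the analysis of the randomized Kaczmarz method [SV].

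**Elementary Matrix Concentration.** Lieb's theorem can be avoided by using the Golden–Thompson inequality [AW, Ol] or exchangeable pairs [MJCFT]. Those routes still pass through matrix moment generating functions, which do not appear in Appendix A.

The supplementary Appendix B does belong to this tradition. It uses the trace exponential method of [AW], the two-eigenbasis argument behind Klein's inequality (compare [MJCFT]), and the function $e^z-1-z$ from [HKZ, Mi].

**Organization.** Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses the mechanism. The proofs are in the appendices.

## 2. Preliminaries and Problem Setting

**Notation.** Unmarked norms and inner products are those of the real separable Hilbert space $L_2(d\mu)$, where $\mu$ is a probability measure on a Euclidean input domain $\mathcal X$. We write $(u\otimes u)h=\langle u,h\rangle u$, and $\preccurlyeq$ denotes the positive semidefinite order. The positive part $A_+$ of a self-adjoint operator $A$ satisfies $A_+\succcurlyeq0$ and $A_+\succcurlyeq A$.

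### 2.1. Target Function Space: The RKHS Unit Ball

Let $\rho$ be a probability measure on the parameter space $\Theta$, and let $\phi_\theta=\phi(\cdot\,;\theta)$ be the neuron with parameter $\theta$.

**Assumption 2.1** (Operator Regularity). The function $\phi$ is measurable on $\mathcal X\times\Theta$ and square integrable for $\mu\otimes\rho$.

The kernel operator $T=\int\phi_\theta\otimes\phi_\theta\,d\rho(\theta)$ is then positive semidefinite and trace class. Let $\eta_1\ge\eta_2\ge\cdots$ be its eigenvalues. We exclude the trivial case $T=0$.

The unit ball of the RKHS $\mathcal H_\rho$ is $\{T^{1/2}q:\|q\|\le1\}$. By Cauchy–Schwarz,
$$
\langle f,g\rangle^2\le\langle g,Tg\rangle\qquad\text{for }\|f\|_{\mathcal H_\rho}\le1\text{ and }g\in L_2(d\mu). \tag{2.1}
$$
The worst-case squared error of a function class $\mathcal F$ is
$$
\mathcal E(\mathcal F)=\sup_{\|f\|_{\mathcal H_\rho}\le1}\ \inf_{\tilde f\in\mathcal F}\|f-\tilde f\|^2 .
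$$

### 2.2. Model Space: Two Groups of Neurons

Let $m=m_{\rm free}+m_{\rm fix}\ge1$ and $P=m_{\rm free}/m$. Call a probability density $\gamma$ with respect to $\rho$ *admissible* if it is positive almost everywhere on $\{\theta:\phi_\theta\neq0\}$.

**Definition 2.2** (Two-group Sampling). Given admissible densities $\gamma_1$ and $\gamma_0$, draw $\theta_1,\dots,\theta_m$ independently. The first $m_{\rm free}$ have density $\gamma_1$, and the other $m_{\rm fix}$ have density $\gamma_0$.

The two-layer $P$-trainable class $\mathcal F_P$ consists of all linear combinations of the last $m_{\rm fix}$ sampled neurons and $m_{\rm free}$ arbitrary neurons. It contains
$$
V=\operatorname{span}\{\phi_{\theta_1},\dots,\phi_{\theta_m}\},
$$
so $\mathcal E(\mathcal F_P)\le\mathcal E(V)$.

### 2.3. Leverage Scores

For $\lambda>0$, set
$$
R=(T+\lambda I)^{-1/2},\qquad B=RTR,\qquad d(\lambda)=\operatorname{tr}B,\qquad s_\lambda(\theta)=\|R\phi_\theta\|^2 .
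$$
Then $0\preccurlyeq B\preccurlyeq I$, and the definition of $T$ gives
$$
\int\langle R\phi_\theta,h\rangle^2\,d\rho(\theta)=\langle h,Bh\rangle\qquad\text{for all }h. \tag{2.2}
$$
The maximal leverage of an admissible density is $d_{\max}(\gamma,\lambda)=\operatorname{ess\,sup}s_\lambda/\gamma$, with $0/0=0$. Since $\int s_\lambda\,d\rho=d(\lambda)$, it is at least $d(\lambda)$.

## 3. General Approximation Results

### 3.1. A Span Bound for General Feature Maps

**Theorem 3.1** (Span Bound). *Under Assumption 2.1, let $\lambda>0$ and suppose that $D_i=d_{\max}(\gamma_i,\lambda)$ is finite for $i=0,1$. Then the sample of Definition 2.2 satisfies*
$$
\mathbb P\big(\mathcal E(V)>3\lambda\big)\le 2d(\lambda)\exp\Big(-\frac{m_{\rm free}}{2D_1}-\frac{m_{\rm fix}}{2D_0}\Big). \tag{3.1}
$$

### 3.2. Rates under Polynomial Spectral Decay

Two further assumptions turn (3.1) into a rate. The first is that of [HLLZ], and the second is the upper half of their two-sided decay condition.

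**Assumption 3.2** (Leverage Compatibility). For some $\lambda_0>0$ and $1\le\kappa_1^*\le\kappa_0^*<\infty$, we have $d_{\max}(\gamma_i,\lambda)\le\kappa_i^*d(\lambda)$ whenever $0<\lambda\le\lambda_0$ and $i\in\{0,1\}$. The density $\gamma_1$ is allowed to depend on $\lambda$.

**Assumption 3.3** (Polynomial Spectral Decay). For some $c_+>0$ and $\alpha>1$, we have $\eta_k\le c_+k^{-\alpha}$ for all $k\ge1$.

**Theorem 3.4** (Polynomial Approximation Rates; [HLLZ, Theorem 3.6]). *Under Assumptions 2.1, 3.2 and 3.3, let $\delta\in(0,1)$ and put*
$$
\kappa_P=\Big(\frac P{\kappa_1^*}+\frac{1-P}{\kappa_0^*}\Big)^{-1},\qquad
\ell=\log\frac{63m}{20\delta},\qquad
\lambda_*=c_+\Big(\frac{2\alpha}{\alpha-1}\cdot\frac{\kappa_P\ell}{m}\Big)^{\alpha}.
$$
*Fix any $\lambda\ge\lambda_*$ and sample as in Definition 2.2, with $\gamma_1$ taken at scale $\lambda$ (or arbitrary if $\lambda>\lambda_0$). Then, with probability at least $1-\delta$,*
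$$
\mathcal E(\mathcal F_P)\le\mathcal E(V)\le\max\{3,\eta_1/\lambda_0\}\,\lambda .
$$
*In particular, the choice $\lambda=\lambda_*$ gives*
$$
\mathcal E(\mathcal F_P)\le C\Big(\Big(\frac P{\kappa_1^*}+\frac{1-P}{\kappa_0^*}\Big)\frac{9m}{40\log(63m/(20\delta))}\Big)^{-\alpha}, \tag{3.2}
$$
*where $C=c_+\max\{3,\eta_1/\lambda_0\}\big(\frac{9\alpha}{20(\alpha-1)}\big)^\alpha$ does not depend on $m$, $P$ or $\delta$.*

The fractions $9/40$ and $63/20$ are kept only to match the original statement. The phase transition formula [HLLZ, Corollary 3.10] depends only on the right side of (3.2), so it follows unchanged.

### 3.3. Bounded Output Coefficients

The last result is not used for Theorem 3.4. Let $\gamma_P=P\gamma_1+(1-P)\gamma_0$ and define the reweighted neurons $\psi_j=\gamma_P(\theta_j)^{-1/2}\phi_{\theta_j}$. Note that $\gamma_P(\theta_j)>0$ almost surely.

**Theorem 3.5** (Coefficient Bound). *Under Assumption 2.1, let $\lambda>0$, $\delta\in(0,1)$ and $D=d_{\max}(\gamma_P,\lambda)<\infty$. Suppose that*
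$$
m\ge\frac{40}9D\log\frac{14D}\delta . \tag{3.3}
$$
*Then, with probability at least $1-\delta$, every $f$ with $\|f\|_{\mathcal H_\rho}\le1$ admits $\beta\in\mathbb R^m$ such that*
$$
\frac1\lambda\Big\|f-\sum_{j=1}^m\beta_j\psi_j\Big\|^2+\frac m4\|\beta\|_2^2\le1. \tag{3.4}
$$

With $\lambda=\varepsilon/4$, the hypotheses are those of [HLLZ, Theorem 3.2]. The conclusion gives the same constraint $\|\beta\|_2^2\le4/m$, with squared error at most $\varepsilon/4$ in place of $\varepsilon$.

## 4. Discussion and Conclusions

The proof extends the first-moment solution of the coupon-collector problem. Suppose that there are $n$ orthonormal features, sampled uniformly, and that $\lambda=1/(4n)$. Then $\mathcal E(V)=4\lambda$ until every feature has appeared. The potential used in Appendix A is exactly $3/10$ times the number of missing features. This example also shows that the logarithm in the width required by Theorem 3.1 cannot be removed.

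In general, a neuron from group $i$ multiplies the expected potential by at most $\exp(-1/(2\kappa_i^*d(\lambda)))$. The exponents add, which explains why $\kappa_P$ is a harmonic mean.

This paper concerns the general approximation theorems of [HLLZ]. Their verification of the hypotheses for spherical ReLU features and their three-layer example are separate calculations, which we neither use nor reprove.

## Overview of the Appendices

- Appendix A proves the main theorem, Theorem 3.4, by way of Theorem 3.1.
- Appendix B proves the supplementary Theorem 3.5. Neither appendix depends on the other.

## A. Proofs of Main Results in Section 3 – Approximation Rates

### A.1. Auxiliary Result

**Lemma A.1** (Collecting Directions). *Let $B$ be trace class with $0\preccurlyeq B\preccurlyeq I$. Let $u_1,\dots,u_m$ be independent random vectors, each of norm $1$ or $0$. Suppose that, for some numbers $p_j\ge0$,*
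$$
\mathbb E\langle u_j,h\rangle^2\ge p_j\langle h,Bh\rangle\qquad\text{for all }h.
$$
*Then, except with probability at most $2\operatorname{tr}(B)\,e^{-(p_1+\dots+p_m)/2}$, every $h$ orthogonal to $u_1,\dots,u_m$ satisfies $\langle h,Bh\rangle\le\frac34\|h\|^2$.*

**Proof of Lemma A.1.** Let $Q_j$ be the orthogonal projection onto $N_j=\{u_1,\dots,u_j\}^\perp$, with $Q_0=I$. The potential is the trace of
$$
A_j=\big(Q_jBQ_j-\tfrac12I\big)_+ ,
$$
which is a measurable function of $u_1,\dots,u_j$. The compact operator $Q_jBQ_j$ has finitely many eigenvalues above $\frac12$, and their eigenvectors lie in $N_j$. Hence $A_j$ is a finite sum
$$
A_j=\sum_a w_a\,e_a\otimes e_a,\qquad e_a\in N_j\text{ orthonormal},\qquad w_a=\langle e_a,Be_a\rangle-\tfrac12>0. \tag{A.1}
$$
Since $A_j\succcurlyeq Q_jBQ_j-\frac12I$, we also have
$$
\langle h,Bh\rangle-\tfrac12\le\langle h,A_jh\rangle\qquad\text{for every unit vector }h\in N_j. \tag{A.2}
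$$

**One Step.** The vectors $e_a$ in (A.1) lie in $N_{j-1}$, so (A.2) applies to them with index $j-1$. Thus
$$
\operatorname{tr}A_j=\sum_a\big(\langle e_a,Be_a\rangle-\tfrac12\big)\le\sum_a\langle e_a,A_{j-1}e_a\rangle\le\operatorname{tr}A_{j-1}-\langle u_j,A_{j-1}u_j\rangle . \tag{A.3}
$$
The last inequality holds because $A_{j-1}\succcurlyeq0$ and the $e_a$, together with $u_j$ if it is nonzero, form an orthonormal family.

**Averaging.** Condition on $u_1,\dots,u_{j-1}$, and now let $w_a,e_a$ denote the terms of (A.1) for $A_{j-1}$. By independence,
$$
\mathbb E_{u_j}\langle u_j,A_{j-1}u_j\rangle=\sum_aw_a\,\mathbb E_{u_j}\langle u_j,e_a\rangle^2\ge p_j\sum_aw_a\langle e_a,Be_a\rangle\ge\frac{p_j}2\operatorname{tr}A_{j-1}. \tag{A.4}
$$
Together with (A.3) and $1-x\le e^{-x}$, this gives $\mathbb E\operatorname{tr}A_j\le e^{-p_j/2}\,\mathbb E\operatorname{tr}A_{j-1}$.

**Conclusion.** Since $(b-\frac12)_+\le b/2$ on $[0,1]$, we have $\operatorname{tr}A_0\le\frac12\operatorname{tr}B$. Therefore
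$$
\mathbb E\operatorname{tr}A_m\le\tfrac12\operatorname{tr}(B)\,e^{-(p_1+\dots+p_m)/2}.
$$
If some unit vector $h\in N_m$ has $\langle h,Bh\rangle>\frac34$, then $\operatorname{tr}A_m>\frac14$ by (A.2). Markov's inequality finishes the proof. ∎

### A.2. Proofs of Theorems 3.1 and 3.4

**Proof of Theorem 3.1 (Span Bound).** Let $u_j=R\phi_{\theta_j}/\|R\phi_{\theta_j}\|$, with $u_j=0$ if $\phi_{\theta_j}=0$. If $\theta_j$ has density $\gamma_i$, then $s_\lambda\le D_i\gamma_i$ almost everywhere, and (2.2) gives
$$
\mathbb E\langle u_j,h\rangle^2=\int_{\{s_\lambda>0\}}\langle R\phi_\theta,h\rangle^2\,\frac{\gamma_i(\theta)}{s_\lambda(\theta)}\,d\rho(\theta)\ge\frac{\langle h,Bh\rangle}{D_i}.
$$
So Lemma A.1 applies with $p_j=1/D_i$, and its failure probability is at most the right side of (3.1). Suppose that its conclusion holds.

Let $\|f\|_{\mathcal H_\rho}\le1$, and let $g$ be the component of $f$ orthogonal to $V$. The vector $h=R^{-1}g$ is orthogonal to every $u_j$, since $\langle h,R\phi_{\theta_j}\rangle=\langle g,\phi_{\theta_j}\rangle=0$. Hence
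$$
\langle g,Tg\rangle=\langle h,Bh\rangle\le\tfrac34\|h\|^2=\tfrac34\big(\langle g,Tg\rangle+\lambda\|g\|^2\big),
$$
that is, $\langle g,Tg\rangle\le3\lambda\|g\|^2$. By (2.1), $\|g\|^4=\langle f,g\rangle^2\le3\lambda\|g\|^2$. Thus $\|g\|^2\le3\lambda$, simultaneously for all such $f$. ∎

**Proof of Theorem 3.4 (Polynomial Approximation Rates).** If $\lambda>\lambda_0$, we use the zero approximant, as in [HLLZ]. It gives $\mathcal E(V)\le\eta_1\le(\eta_1/\lambda_0)\lambda$.

Now let $\lambda_*\le\lambda\le\lambda_0$. By Assumption 3.3,
$$
d(\lambda)=\sum_{k\ge1}\frac{\eta_k}{\eta_k+\lambda}\le\int_0^\infty\min\Big\{1,\frac{c_+}{\lambda x^{\alpha}}\Big\}dx=\frac\alpha{\alpha-1}\Big(\frac{c_+}\lambda\Big)^{1/\alpha}\le\frac m{2\kappa_P\ell}.
$$
As $\kappa_P\ge1$ and $\ell>1$, this implies $2d(\lambda)\le m$. With Assumption 3.2, it also implies
$$
\frac{m_{\rm free}}{2D_1}+\frac{m_{\rm fix}}{2D_0}\ge\frac m{2\kappa_Pd(\lambda)}\ge\ell .
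$$
Theorem 3.1 now gives $\mathbb P(\mathcal E(V)>3\lambda)\le me^{-\ell}<\delta$. Substituting $\lambda=\lambda_*$ yields (3.2). ∎

## B. Proof of the Supplementary Result in Section 3 – Coefficient Bound

### B.1. Auxiliary Results

The first inequality below is a case of Klein's inequality, and the second also follows from Golden–Thompson. We prove both directly.

**Lemma B.1** (Two Trace Inequalities). *For real symmetric matrices $H$ and $X$ with $0\preccurlyeq X\preccurlyeq I$,*
$$
\operatorname{tr}[e^H(I-X)]\le\operatorname{tr}e^{H-X}\le\operatorname{tr}[e^H(I-X/2)].
$$

**Proof of Lemma B.1.** For every real $x$,
$$
1-x\le e^{-x}\le1-\tfrac x2-\tfrac14(x-x^2)(1+e^{-x}). \tag{B.1}
$$
For the upper bound, the difference of the two sides vanishes at $0$ along with its derivative. Its second derivative is $\frac12+\frac14(x^2-5x)e^{-x}\ge\frac12-\frac5{4e}>0$.

Let $(y_a,e_a)$ and $(z_b,e_b')$ be orthonormal eigensystems of $H$ and $H-X$. Then $\langle e_a,Xe'_b\rangle=(y_a-z_b)\langle e_a,e_b'\rangle$. For $r=0,1,2$, Parseval's identity therefore gives
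$$
\sum_b(y_a-z_b)^r\langle e_a,e_b'\rangle^2=\langle e_a,X^re_a\rangle,\qquad
\sum_a(y_a-z_b)^r\langle e_a,e_b'\rangle^2=\langle e_b',X^re_b'\rangle .
$$
Put $x=y_a-z_b$ in (B.1), multiply by $e^{y_a}\langle e_a,e_b'\rangle^2$, and sum over $a$ and $b$. The result is
$$
\operatorname{tr}[e^H(I-X)]\le\operatorname{tr}e^{H-X}\le\operatorname{tr}[e^H(I-X/2)]-\tfrac14\operatorname{tr}\big[(e^H+e^{H-X})(X-X^2)\big].
$$
The last trace is nonnegative because $X-X^2\succcurlyeq0$. ∎

**Proposition B.2** (Lower Tail). *Let $X_1,\dots,X_m$ be independent random operators with $0\preccurlyeq X_j\preccurlyeq I$, and suppose that $M=\sum_j\mathbb EX_j$ is trace class. Put $Z=M/2-\sum_jX_j$. Then, for $t>0$,*
$$
\mathbb P(Z\not\preccurlyeq tI)\le\frac{\operatorname{tr}M}{2(e^t-1-t)} .
$$

**Proof of Proposition B.2.** First let the dimension be finite. For a fixed symmetric $Y$, put $H=Y+\frac12\mathbb EX_j$. Apply the upper bound of Lemma B.1 to $X_j$, and then the lower bound to $\frac12\mathbb EX_j$:
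$$
\mathbb E\operatorname{tr}e^{Y+\frac12\mathbb EX_j-X_j}\le\operatorname{tr}\big[e^H(I-\tfrac12\mathbb EX_j)\big]\le\operatorname{tr}e^Y .
$$
Using this conditionally for $j=m,\dots,1$ gives $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}I$. Since $\mathbb EZ=-M/2$, we obtain $\mathbb E\operatorname{tr}(e^Z-I-Z)\le\frac12\operatorname{tr}M$. The function $e^z-1-z$ is nonnegative on $\mathbb R$ and increasing for $z\ge0$, so Markov's inequality proves the claim.

In infinite dimension, compress all operators to the first $n$ vectors of a fixed orthonormal basis. This preserves the hypotheses and does not increase $\operatorname{tr}M$. As $n\to\infty$, the failure events increase to $\{Z\not\preccurlyeq tI\}$. ∎

### B.2. Proof of Theorem 3.5

**Operator Comparison.** Set
$$
\widehat T=\frac1m\sum_j\psi_j\otimes\psi_j,\qquad X_j=\frac1D\,(R\psi_j)\otimes(R\psi_j),\qquad t=\frac m{4D}.
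$$
By the definition of $D$, we have $0\preccurlyeq X_j\preccurlyeq I$ almost surely. The laws of the $\theta_j$ sum to $m\gamma_P\rho$, so (2.2) gives $M=4tB$. Hence $Z=tR(2T-4\widehat T)R$, and $Z\preccurlyeq tI$ is equivalent to
$$
T\preccurlyeq4\widehat T+\lambda I. \tag{B.2}
$$

**Failure Probability.** Condition (3.3) reads $0.9t\ge\log(14D/\delta)$. It forces $t\ge1$, since $t<1$ would give $D>1/4$ and $0.9t>\log3.5>1$. Using $n(0.9)^{n-1}\le10(0.9)^9<4$ and $t\le t^2\le2(e^t-1-t)$, we get
$$
te^{0.9t}=t+\sum_{n\ge2}n(0.9)^{n-1}\frac{t^n}{n!}\le6(e^t-1-t).
$$
By Proposition B.2 and $d(\lambda)\le D$, the comparison (B.2) fails with probability at most
$$
\frac{2tD}{e^t-1-t}\le12De^{-0.9t}<\delta .
$$

**Ridge Construction.** Assume (B.2) and let $\|f\|_{\mathcal H_\rho}\le1$. As in [Ba], take ridge coefficients:
$$
g=(4\widehat T+\lambda I)^{-1}f,\qquad \beta_j=\frac4m\langle\psi_j,g\rangle .
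$$
Then $f-\sum_j\beta_j\psi_j=\lambda g$, so the left side of (3.4) equals
$$
a:=\lambda\|g\|^2+4\langle g,\widehat Tg\rangle=\langle f,g\rangle .
$$
By (2.1) and (B.2), $a^2\le\langle g,Tg\rangle\le a$. Hence $a\le1$. ∎
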